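# Which Agents Can Be Wise? The Exact Error Region of Diffusion HMM Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When networked agents track a hidden Markov state with the diffusion strategy of Kayaalp et al., some remain more accurate than others, an advantage that has been linked to centrality. We determine exactly how the network constrains this advantage. Fix a symmetric, doubly stochastic, primitive combination matrix other than uniform averaging, give all agents the same sensor, and let the correctly specified finite-state model vary. The set of agents whose estimate is correct obeys two laws. Its distribution respects the symmetries of the matrix, and it contains every agent whose weight vector is a convex combination of those of correct agents. Conversely, we approximate every distribution that obeys these laws in the long run. One model serves all step-sizes in a prescribed compact range, and an isolated Bayesian agent is almost always right in it. The attainable error probabilities therefore form an explicit polytope, which is the whole unit cube for a nonsingular matrix without symmetries. We also characterize the joint laws of the agents' beliefs in an event. The models are built for the given network and have large state spaces.

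## I. Introduction

In social learning with a fixed, identifiable hypothesis, the error probabilities of all agents tend to zero. When the hypothesis keeps changing, errors persist, and so can differences between agents. It then matters which agents are the reliable ones, both for deciding where to read out a sensor network and for explaining unequal accuracy in a society.

Kayaalp, Bordignon, Vlaski, Matta and Sayed [1] raised this issue for their diffusion strategy for hidden Markov models (HMMs). Their Lemma 1 uses a three-agent example to show that identical agents can have different limiting beliefs and error probabilities. They call the more accurate agents *wise*. In that example, and in their simulations with two states, the wise agents are the central ones.

We ask how far that lemma can be strengthened, and whether the link with centrality can be made into a theorem for general HMMs. The results concern identical agents who know the true model and use a symmetric, doubly stochastic, primitive combination matrix.

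- In Sec. IV, we prove a symmetry law and a convexity law for the set of correct agents. Both hold in every model and at every time.
- In Sec. V-A, we show that, unless the matrix is uniform averaging, these are the only constraints on the long-run distribution of that set. This gives the exact region of attainable error probabilities. For a nonsingular matrix, any set of agents that respects the symmetries can be almost always right while all the others are almost always wrong.
- In Sec. V-B, for the same matrices, we characterize the long-run joint distributions of the beliefs assigned to an event.
- In Sec. VI, we compute the region for stars. The network in the example of [1] does protect its central agent in every model, but only because its matrix is singular. An arbitrarily small change of weights removes the protection.

The constructions use large state spaces and chains that mix slowly. They do not contradict the binary experiments of [1].

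## II. Related Work

### A. Agent-Dependent Performance

The diffusion HMM strategy was introduced in [2] and analyzed in [1]. The latter bounds its divergence from the centralized filter and proves convergence in distribution for binary Gaussian models. Learning about a changing Gaussian state by Bayesian agents is studied in [3].

For a fixed hypothesis, several works rank identical agents by an index of the network. Information centrality orders the certainty of coupled evidence accumulators [4]. For binary Gaussian social learning, Scala et al. [5] compute the limiting ratio between an agent's error and the centralized error. With identical sensors and a doubly stochastic matrix $A$, their formula orders the $K$ agents by $\sum_{t\ge1}\sum_\ell (K[A^t]_{\ell k}-1)^2$. Carpentiero et al. [6] obtain the corresponding ratio for the best decentralized rule, which orders identical agents by a sum of graph distances. Our results show that no such index exists for the diffusion filter over general HMMs. We know of no earlier description of its attainable errors.

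### B. Origins of the Techniques

Symmetry arguments for anonymous networks go back to Angluin [7]. Random node labels are known to increase the expressive power of message-passing neural networks [8], [9], and we borrow that idea. The symmetries that appear below are a weighted version of the two-fold automorphisms of [10]. We also use the max-plus limit of sums of exponentials [11] and the quadratic scoring rule [12].

In [8], [9], the update maps can be chosen freely. Here the update is fixed, and its parameters must be the true law of the data. The main work is to place a computation in states that almost never occur and still have it control the agents' decisions at almost all times.

**Notation:** Random states, observations and beliefs are bold in the main text. The all-ones vector is $\mathbf 1$, the indicator vector of a set $W$ is $\mathbf 1_W$, and $\mathrm{RAN}(A)$ is the range of $A$. Logarithms, exponentials and inequalities act entrywise on vectors. A permutation matrix $P$ is identified with a permutation through $[Pv]_{P(k)}=v_k$. Total variation distance is $d_{\rm TV}$, and $d_{\rm W}$ is the 1-Wasserstein distance for the maximum norm.

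## III. Problem Formulation

The agents $\mathcal N=\{1,\dots,K\}$, $K\ge2$, track a Markov chain $\boldsymbol\theta_i^\circ$ on a finite set $\Theta$ with kernel $\mathbb T$. Agent $k$ observes $\boldsymbol\xi_{k,i}$ at time $i$ and gives weight $a_{\ell k}\geq 0$ to agent $\ell$. Its *weight vector* $a_k$ is the $k$th column of $A=[a_{\ell k}]$.

**Assumption 1 (Network).** The matrix $A$ is symmetric, doubly stochastic and primitive.

**Assumption 2 (Identical agents).** The chain is irreducible. Given the state sequence, observations are independent across agents and time, with a common likelihood $L(\xi|\theta)>0$. All agents know $\mathbb T$ and $L$ and start from the same positive belief.

Both assumptions are in force throughout, and a *model* means a chain, likelihood and initial condition satisfying Assumption 2. A model is *regular* if its observation alphabet is finite and all entries of $\mathbb T$ are positive. Regular models meet all conditions imposed on the model in [1, Theorem 1].

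For a step-size $\gamma>0$, the strategy of [1] is

$$
\boldsymbol\psi_{k,i}(\theta)\propto L(\boldsymbol\xi_{k,i}|\theta)^\gamma\sum_{\theta'}\mathbb T(\theta|\theta')\boldsymbol\mu_{k,i-1}(\theta'),\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell:\,a_{\ell k}>0}\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}. \tag{1}
$$

Normalizations can be postponed. Let $\lambda_i(\theta)\in\mathbb R^K$ have entries $\log L(\boldsymbol\xi_{k,i}|\theta)$, and let $x_0$ hold the initial log-beliefs. Then $\boldsymbol\mu_{k,i}(\theta)$ is proportional to the *mass* $\exp[x_i(\theta)]_k$, where

$$
x_i(\theta)=A\Big[\gamma\lambda_i(\theta)+\log\sum_{\theta'}\mathbb T(\theta|\theta')e^{x_{i-1}(\theta')}\Big]. \tag{2}
$$

Each agent estimates the state by maximizing its belief. Ties are broken by one fixed ordering of $\Theta$. Let $\boldsymbol C_i\subseteq\mathcal N$ be the set of agents whose estimate equals $\boldsymbol\theta_i^\circ$. The error probability and the risk are

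$$
p_{k,i}=\mathbb P(k\notin\boldsymbol C_i),\qquad J_{k,i}=\mathbb E\,D_{\rm KL}(\boldsymbol\mu_i^\star\|\boldsymbol\mu_{k,i}),
$$

where $\boldsymbol\mu_i^\star$ is the centralized posterior. A vector $p\in[0,1]^K$ is *attainable* at step-size $\gamma$ if, for every $\varepsilon>0$, some model has $\limsup_i\max_k|p_{k,i}-p_k|\le\varepsilon$.

## IV. Constraints Imposed by the Network

Define the *symmetries* of $A$ as the following set of permutation matrices:

$$
\Gamma=\{P:\ PA=AQ\text{ for some permutation matrix }Q\}.
$$

Call $W\subseteq\mathcal N$ *closed* if $a_k\in\mathrm{conv}\{a_\ell:\ell\in W\}$ implies $k\in W$. The empty set is closed. If $A$ is nonsingular, every set is closed.

**Lemma 1 (Symmetries).**

1. $\Gamma$ is a group. For $P\in\Gamma$ and $t\ge1$, there are $P',P''\in\Gamma$ with $PA^t=A^tP'$ and $A^tP=P''A^t$.
2. $\Gamma$ maps closed sets to closed sets. It contains the transposition of any two agents with equal weight vectors.
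3. If $a_{kk}>1/2$ for all $k$, then $A$ is nonsingular and $\Gamma=\{P:PA=AP\}$.

*Proof.* The set $\Gamma$ is finite, contains the identity and is closed under products. Transposing $PA=AQ$ and rearranging gives $QA=AP$. Hence $Q\in\Gamma$, and part 1 follows by iteration.

The identity $AP=QA$ reads $a_{P(k)}=Qa_k$, so $P$ preserves convex relations among the columns. Equal columns give equal rows, and the corresponding transposition satisfies $PA=A$. This proves part 2.

In part 3, $A$ is strictly diagonally dominant. Comparing the positions of the entries above $1/2$ in $PA=AQ$ gives $P=Q$. ∎

**Theorem 1 (Symmetry and convexity laws).** For every model, every $\gamma>0$ and every $i\ge1$:

1. The joint law of $(\boldsymbol\theta_i^\circ,\boldsymbol\mu_i^\star,\boldsymbol\mu_{P(1),i},\dots,\boldsymbol\mu_{P(K),i})$ is the same for all $P\in\Gamma$. Agents with equal weight vectors have equal beliefs.
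2. The set $\boldsymbol C_i$ is closed.
3. If $a_k=\sum_\ell c_\ell a_\ell$ is a convex combination, then $J_{k,i}\le\sum_\ell c_\ell J_{\ell,i}$.

*Proof.* See Appendix A. ∎

## V. Attainable Performance

If $A=\mathbf 1\mathbf 1^{\mathsf T}/K$, all agents hold the same belief and there is nothing to rank. We exclude this one matrix.

### A. Probability of Error

**Theorem 2 (The two laws are complete).** Let $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$, and let $\nu$ be a $\Gamma$-invariant probability distribution on the closed sets. For every compact interval $\mathcal I\subset(0,\infty)$ and every $\varepsilon>0$, there is a regular model such that

$$
\limsup_{i\to\infty}d_{\rm TV}\big(\mathrm{Law}(\boldsymbol C_i),\nu\big)\le\varepsilon\qquad\text{for all }\gamma\in\mathcal I.
$$

In the same model, the exact Bayes filter of one isolated agent has error probability at most $\varepsilon$ for all large $i$.

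*Proof.* See Appendix D. ∎

**Corollary 1 (Exact error region).** Let $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$. For every $\gamma>0$, the attainable vectors form the polytope

$$
\mathcal P(A)=\{p:Pp=p\ \text{ for all }P\in\Gamma\}\ \cap\ \mathrm{conv}\{\mathbf 1-\mathbf 1_W:\ W\text{ closed}\}.
$$

If $A$ is nonsingular, $\mathcal P(A)$ consists of all vectors in $[0,1]^K$ that are constant on the orbits of $\Gamma$.

*Proof.* By Theorem 1, the vector $\mathbb E[\mathbf 1-\mathbf 1_{\boldsymbol C_i}]$ lies in $\mathcal P(A)$ at every time. Conversely, write $p\in\mathcal P(A)$ as a mixture over closed sets. Averaging this mixture over $\Gamma$ leaves $p$ unchanged and gives a distribution to which Theorem 2 applies. ∎

The next result gives the strongest possible form of the disagreement in error probability found in [1, Lemma 1].

**Corollary 2 (Agreement or maximal disagreement).** Two agents in the same orbit of $\Gamma$ have the same belief distribution and error probability in every model. For two agents in different orbits and any $\gamma>0$, some attainable vector assigns error $0$ to one of them and error $1$ to the other.

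*Proof.* The first claim is Theorem 1. For the second, note that uniform averaging has only one orbit. Name the agents so that $\|a_\ell\|_2\ge\|a_k\|_2$, and put

$$W=\{j:a_j\in\mathrm{conv}\{a_{P(k)}:P\in\Gamma\}\}.$$

This set is closed, is $\Gamma$-invariant and contains $k$. All vectors $a_{P(k)}$ have the same norm. If $\ell\in W$, strict convexity of the squared norm forces $a_\ell=a_{P(k)}$ for some $P$, and Lemma 1 puts $\ell$ in the orbit of $k$. So $\ell\notin W$, and $\mathbf 1-\mathbf 1_W$ is the required vector. ∎

Several comments help to interpret these results.

- **Centrality:** Take any connected graph with $K\ge3$, distinct edge weights, and self-weights above $1/2$. A symmetry must fix every edge, so $\Gamma$ is trivial and $\mathcal P(A)=[0,1]^K$. Every ranking of the agents occurs on this one network.
- **Step-size:** The interval $\mathcal I$ may contain both choices emphasized in [1], $\gamma=1$ and $\gamma=K$. Tuning within $\mathcal I$ does not change who is wise.
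- **Cooperation:** Every agent would be almost always right on its own. The unwise agents have enough information, and their errors are produced by the strategy.
- **Memory is needed:** Suppose $\mathbb T(\theta|\theta')$ does not depend on $\theta'$, as in the example of [1]. The belief is then a function of the weight vector and the current observations, and permuting the weight vector does not change the error probability. If $a_k$ is a convex combination of permutations of $a_\ell$, then $K$ of them suffice by Carathéodory's theorem. The convexity argument of Appendix A and a union bound give $p_{k,i}\le Kp_{\ell,i}$. Evenly spread weights thus protect an agent in memoryless models.
- **Confidence:** Theorem 2 concerns decisions. In its construction, a correct agent ranks the true state first but generally gives it little probability.

### B. Distribution of the Beliefs

For an event $E\subseteq\Theta$, let $\boldsymbol q_i(E)\in[0,1]^K$ have entries $\boldsymbol\mu_{k,i}(E)$. By Theorem 1, its law is $\Gamma$-invariant and is supported on

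$$
\mathcal Q=\{q\in[0,1]^K:\ q_k=q_\ell\text{ whenever }a_k=a_\ell\}.
$$

Nothing else constrains this law, even for an event that is almost always true.

**Theorem 3 (Attainable belief distributions).** Let $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$, and let $\nu$ be a $\Gamma$-invariant Borel probability measure on $\mathcal Q$. For every compact interval $\mathcal I\subset(0,\infty)$ and every $\varepsilon>0$, there are a regular model and an event $E$ such that $\liminf_i\mathbb P(\boldsymbol\theta_i^\circ\in E)\ge1-\varepsilon$ and

$$
\limsup_{i\to\infty}d_{\rm W}\big(\mathrm{Law}(\boldsymbol q_i(E)),\nu\big)\le\varepsilon\qquad\text{for all }\gamma\in\mathcal I.
$$

*Proof.* See Appendix E. ∎

### C. Outline of the Construction

The true state runs through a long cycle and almost always follows one *genuine* branch. Each cycle has three parts.

1. A short prefix makes all agents give overwhelming mass to a rarely taken *decoy* branch. The length of this prefix does not depend on how much mass is required.
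2. The agents observe random labels. Each decoy state guesses how the labels are placed on the network. Pooling singles out one guess, common to all agents and correct up to a symmetry.
3. The selected guess carries prescribed vectors of log-masses. These are released one time step after another and determine the decisions for the rest of the cycle.

## VI. Examples

**Stars.** Consider a star with $K\ge3$ agents and Metropolis weights. The hub gives weight $1/K$ to everyone. Each leaf gives $1/K$ to the hub and the rest to itself. The orbits are the hub and the set of leaves.

The weight vectors of the leaves are linearly independent, and their average is that of the hub. Hence the only set that is not closed is the set of all leaves. Corollary 1 gives the exact region

$$
0\le p_{\rm leaf}\le1,\qquad 0\le p_{\rm hub}\le\min\{1,(K-1)p_{\rm leaf}\}.
$$

Theorem 1 also gives $J_{{\rm hub},i}\le J_{{\rm leaf},i}$ in every model. The hub therefore always has the smallest risk. Yet it can be almost always wrong while each leaf errs with probability about $1/(K-1)$.

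**The three-agent network of [1].** Let

$$
A_w=\begin{bmatrix}1-w&w&0\\ w&1-2w&w\\ 0&w&1-w\end{bmatrix},\qquad 0<w<\tfrac12 .
$$

The example in [1, Appendix E] has $w=1/3$, which is the star with $K=3$. There $p_{2,i}\le2p_{1,i}$ in every model, and the factor $2$ is sharp.

The eigenvalues of $A_w$ are $1$, $1-w$ and $1-3w$. For every $w\ne1/3$ the matrix is nonsingular, and the only remaining constraint is $p_1=p_3$. In particular, $(0,1,0)$ is attainable: the central agent is almost always wrong, and both peripheral agents are almost always right.

## VII. Concluding Remarks

For identical agents running the diffusion HMM strategy with symmetric weights, symmetry and convexity account for everything the network says about who is correct. A theorem asserting more for central agents must restrict the model.

Our models have large state spaces that depend on the network, the target, the accuracy and the range of step-sizes. We have not determined the error region for a bounded number of states or a prescribed mixing rate. For the risks $J_{k,i}$, Theorem 1 gives necessary conditions only.

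## Appendix A: Proof of Theorem 1

Fix $P\in\Gamma$. Put $P_i=P$ and use Lemma 1 to choose $P_{i-1},\dots,P_0\in\Gamma$ with $P_jA=AP_{j-1}$. Multiplying (2) by $P_j$ gives

$$
P_jx_j(\theta)=A\Big[\gamma P_{j-1}\lambda_j(\theta)+\log\sum_{\theta'}\mathbb T(\theta|\theta')e^{P_{j-1}x_{j-1}(\theta')}\Big].
$$

Also $P_0x_0=x_0$. So $P_jx_j$ solves (2) when the observations at time $j$ are permuted by $P_{j-1}$. These permutations preserve the joint law of states and observations, and they leave the centralized posterior unchanged. This proves the invariance in part 1.

By (2), $[x_i(\theta)]_k=a_k^{\mathsf T}y(\theta)$ for vectors $y(\theta)$ that do not depend on $k$. Therefore

$$
a_k=\sum_\ell c_\ell a_\ell\quad\Longrightarrow\quad[x_i(\theta)]_k=\sum_\ell c_\ell[x_i(\theta)]_\ell\quad\text{for all }\theta. \tag{3}
$$

In particular, equal weight vectors give equal beliefs.

An agent selects a given state exactly when its log-masses satisfy a system of linear inequalities, each strict or weak according to the tie-breaking order. Convex combinations preserve such a system, which proves part 2.

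Finally, $D_{\rm KL}(\mu^\star\|\mu)$ is convex in the log-masses of $\mu$, being a log-sum-exp plus an affine function. Part 3 follows from (3) by taking expectations. ∎

## Appendix B: Auxiliary Lemmas

From now on, $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$ and $\mathcal I=[\gamma_0,\gamma_1]$ are fixed.

An *episode* is a finite-horizon HMM with disjoint finite layers of states $\Theta_0=\{o\},\Theta_1,\dots,\Theta_{\bar N-1}$. Transitions go from each layer to the next. The agents have a common likelihood on a finite alphabet, and zero probabilities are allowed. A state is *silent* if it always emits a fixed blank symbol.

We run (2) from $x(o)=0$, with the convention $0\cdot(-\infty)=0$. Since a state determines its layer, we may omit the time index. Along any trajectory of positive probability, the true state has positive mass at every agent, so all beliefs are well defined.

**Lemma 2 (From episodes to the long run).** Given an episode and $\epsilon>0$, there is a regular model on $\Theta=\bigcup_t\Theta_t$ with the following properties.

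1. For all $\gamma\in\mathcal I$ and all large $i$, the model at time $i$ can be coupled with the episode at an independent uniform time so that, with probability at least $1-\epsilon$, the states coincide and all beliefs differ entrywise by at most $\epsilon$.
2. An agent's observation identifies the current layer with probability at least $1-\epsilon$.

*Proof.* Send the last layer back to $o$, let $o$ emit a special reset symbol, and tag every observation with its layer. Call the resulting kernel, likelihood and alphabet $\mathbb T_0$, $L_0$ and $\Xi$. For $0<\delta<1$, set $\delta'=\delta^{2/\gamma_0}$ and

$$
\mathbb T_\delta=(1-\delta)\mathbb T_0+\frac{\delta}{|\Theta|},\qquad L_\delta=(1-\delta')L_0+\frac{\delta'}{|\Xi|}.
$$

Use uniform initial conditions. This model is regular, and part 2 holds for small $\delta$.

Suppose all agents see the reset symbol at some time. Whatever their previous beliefs, (1) gives

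$$
\frac{\mu_k(\theta)}{\mu_k(o)}\le\Big(\frac{\delta'}{1-\delta'}\Big)^{\gamma}\frac{|\Theta|}{\delta}\le\frac{|\Theta|\,\delta}{(1-\delta')^{\gamma_1}}\qquad(\theta\ne o). \tag{4}
$$

Let $\omega$ be a trajectory of states and observations through layers $0,\dots,t$, with episode probability $\mathbb P_0(\omega)>0$. Let $G_i(\omega)$ be the event that the model follows $\omega$ during times $i-t,\dots,i$. There are finitely many such events, and they are disjoint because the state at time $i$ determines $t$.

Every stationary law of $\mathbb T_0$ gives probability $1/\bar N$ to $o$. So the stationary probability of $o$ under $\mathbb T_\delta$ tends to $1/\bar N$, and

$$
\lim_{\delta\to0}\lim_{i\to\infty}\mathbb P(G_i(\omega))=\mathbb P_0(\omega)/\bar N.
$$

These limits sum to one. Hence the trajectories can be coupled with probability arbitrarily close to one.

On $G_i(\omega)$, the beliefs at time $i$ are a function of the beliefs at time $i-t$, the kernel, the likelihood and $\gamma$. This function is continuous at the point masses on $o$ and $(\mathbb T_0,L_0,\gamma)$, since its normalizers are positive there. By (4) and compactness of $\mathcal I$, the beliefs converge to those of the episode as $\delta\to0$, uniformly in $\gamma$ and in the earlier history. ∎

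Fix $n\ge1$ such that all entries of $A^n$ are positive.

**Lemma 3 (A decoy of arbitrarily large mass).** For any $\beta\in(0,1/2)$ and $F>0$, there is an episode with layers $0,\dots,n+1$ and last layer $\{g_0,d\}$ that has the following property. On an event of probability at least $1-2\beta$, the final true state is $g_0$, the vectors $x(g_0)$ and $x(d)$ are finite, and

$$
x(d)\ge x(g_0)+F\mathbf 1\qquad\text{for all }\gamma\in\mathcal I.
$$

*Proof.* Take an integer $M\ge K^2/\beta$ and the alphabet $\{1,\dots,M^2\}$. Layer 1 has two kinds of states.

- With probability $1-\beta$, the state is a uniform subset $S$ of size $M$. It emits a uniform element of $S$. Silent copies of $S$ follow through layer $n$, and all of them lead to $g_0$.
- With probability $\beta$, choose a size uniformly in $\{0,\dots,K\}$ and then a uniform subset $U$ of that size. This state emits $\xi$ with probability $(1_{\{\xi\in U\}}+M^{-2})/(|U|+1)$. All these states merge in layer 2, and a single silent path ends in $d$.

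Both $g_0$ and $d$ are silent. With probability at least $1-2\beta$, the first branch is taken and the observations $\xi_1,\dots,\xi_K$ in layer 1 are distinct. We work on this event.

In layer $n$, the copy of $S$ has mass $\mathbb T(S|o)\prod_jL(\xi_j|S)^{\gamma[A^n]_{jk}}$ at agent $k$. All exponents are positive. This mass is therefore $\mathbb T(S|o)M^{-\gamma}$ if $S$ contains every $\xi_j$, and zero otherwise. A uniform $S$ contains $K$ given points with positive probability at most $M^{-K}$. Hence

$$
-\infty<x(g_0)\le-(\gamma+K)(\log M)\mathbf 1.
$$

For agent $\ell$, consider $U=\{\xi_j:\gamma a_{j\ell}\ge1\}$. Its prior probability is at least $\beta M^{-2|U|}/(K+1)$. Its mass at agent $\ell$ in layer 1 is thus at least

$$
\beta(K+1)^{-1-\gamma}M^{-2\sum_j\min\{1,\gamma a_{j\ell}\}}.
$$

Define

$$
\Delta_\ell(\gamma)=\gamma+K-2\sum_j\min\{1,\gamma a_{j\ell}\}=\sum_j|\gamma a_{j\ell}-1|.
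$$

Since $x(d)=A^n\log\sum_Ue^{x(U)}$, we obtain

$$
x(d)-x(g_0)\ge(\log M)A^n\Delta(\gamma)+\big(\log\beta-(1+\gamma)\log(K+1)\big)\mathbf 1.
$$

The nonnegative vector $\Delta(\gamma)$ vanishes only if $\gamma=K$ and $A=\mathbf 1\mathbf 1^{\mathsf T}/K$, which is excluded. Every entry of $A^n\Delta(\gamma)$ is therefore positive and continuous on $\mathcal I$. Taking $M$ large finishes the proof. ∎

Fix $m\ge K$. A *labeling* is an $m\times K$ matrix whose columns are distinct standard basis vectors. Let $\mathcal B$ be the set of labelings. Each $B\in\mathcal B$ satisfies $B^{\mathsf T}B=I$. We say that $B$ *matches* $Z$ if $Z=BP$ for some $P\in\Gamma$.

**Lemma 4 (Testing a labeling).** There are numbers $b_1,\dots,b_K$, a vector $\varphi^\star$, an integer $t_0\ge1$ and $c>0$ such that the vectors with entries

$$
\varphi_\ell(B,Z)=\max_j\big\{(Za_\ell)^{\mathsf T}Ba_j+b_j\big\},\qquad B,Z\in\mathcal B,
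$$

satisfy the following. If $B$ matches $Z$, then $\varphi(B,Z)=\varphi^\star$. Otherwise, $A^t\varphi(B,Z)\le A^t\varphi^\star-c\mathbf 1$ for all $t\ge t_0$.

*Proof.* Let $\chi_j$ be the number of columns of $A$ equal to $a_j$, and let $\chi_B(v)$ be the number of columns of $BA$ equal to $v$. Choose $\varrho>0$ such that $K\varrho<\frac12\|v-v'\|_2^2$ for all distinct $v,v'$ in the finite set $\{Ba_j:B\in\mathcal B,\ j\in\mathcal N\}$. Put

$$
b_j=\varrho\chi_j-\tfrac12\|a_j\|_2^2,\qquad\varphi^\star_\ell=\varrho\chi_\ell+\tfrac12\|a_\ell\|_2^2.
$$

Completing the square gives

$$
\varphi_\ell(B,Z)-\tfrac12\|a_\ell\|_2^2=\max_j\big\{\varrho\chi_j-\tfrac12\|Za_\ell-Ba_j\|_2^2\big\}\le\varrho\,\chi_B(Za_\ell). \tag{5}
$$

Indeed, a term with $Ba_j=Za_\ell$ equals the right side, and every other term is negative.

If $B$ matches $Z$, then $ZA=BPA=BAQ$. So $\chi_B=\chi_Z$, equality holds in (5), and $\varphi(B,Z)=\varphi^\star$.

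Conversely, suppose $\chi_B=\chi_Z$. Then $ZA=BAQ$ for a permutation matrix $Q$. Multiplying by $\mathbf 1$ gives $Z\mathbf 1=B\mathbf 1$, so $Z=BP$ for a permutation matrix $P$. Multiplying $BPA=BAQ$ by $B^{\mathsf T}$ shows that $P\in\Gamma$.

Hence $\chi_B\ne\chi_Z$ whenever $B$ does not match $Z$. Since $\sum_v\chi_B(v)^2=\sum_v\chi_Z(v)^2=\sum_\ell\chi_\ell$, summing (5) over $\ell$ then gives

$$
\mathbf 1^{\mathsf T}\big(\varphi(B,Z)-\varphi^\star\big)\le\varrho\sum_v\chi_Z(v)\big(\chi_B(v)-\chi_Z(v)\big)=-\frac\varrho2\sum_v\big(\chi_B(v)-\chi_Z(v)\big)^2<0.
$$

The claim follows because $A^t\to\mathbf 1\mathbf 1^{\mathsf T}/K$ and there are finitely many pairs $(B,Z)$. ∎

## Appendix C: The Common Construction

**Parameters.** Assume $\varepsilon<1$ and put $\beta=\varepsilon/8$. Fix an integer $m\ge K^2/\beta$, apply Lemma 4, and set $s_0=t_0+2$. The construction takes four further inputs:

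- a horizon $N\ge s_0$;
- targets $v_{s,r}\in\mathrm{RAN}(A)$, for *release times* $s_0\le s\le N$ and $r$ in a finite index set;
- a sign $\sigma\in\{+1,-1\}$;
- a scale $R>0$.

Neither $n$ nor $s_0$ depends on these inputs.

Since $A$ is symmetric, $\mathrm{RAN}(A^s)=\mathrm{RAN}(A)$. Choose $y_{s,r}$ with $A^sy_{s,r}=v_{s,r}$, and let $Y=\max\|y_{s,r}\|_\infty$. Number the labelings by a bijection $\iota:\mathcal B\to\{1,\dots,|\mathcal B|\}$. Define

$$
C_1=2Y+1,\qquad C_2=\frac{C_1|\mathcal B|+2Y+1}{c},
$$

$$
C_0=Y+C_1|\mathcal B|+C_2\max_{B,Z}\|\varphi(B,Z)\|_\infty,\qquad C_3=2C_0+1.
$$

For $B\in\mathcal B$ and $j\in\mathcal N$, define the vector

$$
f_{B,j,s,r}=By_{s,r}+C_2(Ba_j+b_j\mathbf 1)+\big(C_1\iota(B)+\sigma C_3s\big)\mathbf 1\ \in\mathbb R^m.
$$

Let $f_{\max}$ be the largest entry of all these vectors, and let $n_1$ be the number of tuples $(B,j,s,r)$.

**The episode.** Begin with the episode of Lemma 3 for

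$$
F=\log n_1+\gamma_1R\big(|f_{\max}|+C_0+C_3(N+1)\big).
$$

Count time from its last layer, and append layers $1,\dots,N$ as follows.

- The genuine path is $g_0\to g_1\to\dots\to g_N$. State $g_1$ emits a uniform label in $\{1,\dots,m\}$, and the later states are silent.
- State $d$ moves to a uniformly chosen state $(B,j,s,r)$. This state emits label $\xi$ with probability $m^{-1}\exp\{R(f_{B,j,s,r}(\xi)-f_{\max})\}$, and an extra symbol $\perp$ with the remaining probability.
- State $(B,j,s,r)$ moves to a silent *carrier* $(B,s,r)$ in layer 2. The carrier is copied from layer to layer through layer $s-1$. Its destination in layer $s$ is specified in Appendices D and E.

Let $\mathcal G$ be the event that the conclusion of Lemma 3 holds and the $K$ observed labels are distinct. Then $\mathbb P(\mathcal G)\ge1-3\beta$. Given $\mathcal G$, the labels form a uniform labeling $Z$.

Write $x_t(B,s,r)$ for the log-masses of a carrier in layer $t$, and put

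$$
X_t(s,r)=\log\sum_Be^{x_t(B,s,r)}\quad(2\le t<s),\qquad X_s(s,r)=AX_{s-1}(s,r).
$$

Below, $O(1)$ denotes a quantity bounded independently of $R$, of $\gamma\in\mathcal I$ and of the trajectory in $\mathcal G$.

**Lemma 5 (Released masses).** On $\mathcal G$, let

$$z_t=A^tx(d)-(\log n_1+\gamma\log m+\gamma Rf_{\max})\mathbf 1.$$

Then, for $2\le t\le s$,

$$
\big\|X_t(s,r)-z_t-\gamma R\sigma C_3s\mathbf 1\big\|_\infty\le\gamma RC_0+O(1). \tag{6}
$$

For each $s$, there is a random $\Pi_s$, uniform on $\Gamma$ given $\mathcal G$, such that for all $r,r'$,

$$
X_s(s,r)-X_s(s,r')=\gamma R\,\Pi_s(v_{s,r}-v_{s,r'})+O(1). \tag{7}
$$

If no state outside the genuine path leads into $g_1,\dots,g_t$, then

$$
x(g_t)\le z_t-\gamma R\big(C_0+C_3(N+1)\big)\mathbf 1. \tag{8}
$$

*Proof.* By (2), the layer-1 states satisfy $x(B,j,s,r)=z_1+\gamma R\,AZ^{\mathsf T}f_{B,j,s,r}$. The $\ell$th entry of $AZ^{\mathsf T}f$ is $(Za_\ell)^{\mathsf T}f$. The transition to layer 2 sums over $j$, and a log-sum-exp of $K$ terms is within $\log K$ of their maximum. Each later step multiplies by $A$. Thus

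$$
x_t(B,s,r)=z_t+\gamma R\Big[A^tZ^{\mathsf T}By_{s,r}+C_2A^{t-1}\varphi(B,Z)+\big(C_1\iota(B)+\sigma C_3s\big)\mathbf 1\Big]+O(1). \tag{9}
$$

The matrix $Z^{\mathsf T}B$ is a partial permutation matrix, so the first term in the brackets has maximum norm at most $Y$. Summing over $B$ proves (6) for $t<s$. One more multiplication by $A$ proves it for $t=s$.

Let $B^\star$ be the matching labeling with the largest $\iota$. At $t=s-1$ we have $t-1\ge t_0$, so Lemma 4 applies. Compare the bracket in (9) with its value at $B^\star$, in any coordinate.

- Another matching labeling is smaller by at least $C_1-2Y=1$.
- A nonmatching labeling is smaller by at least $C_2c-C_1|\mathcal B|-2Y=1$.

Hence $X_{s-1}(s,r)=x_{s-1}(B^\star,s,r)+O(1)$ for every $r$. Writing $Z=B^\star P$ with $P\in\Gamma$, we get

$$
X_s(s,r)-X_s(s,r')=\gamma R\,A^sP^{\mathsf T}(y_{s,r}-y_{s,r'})+O(1).
$$

The labeling $B^\star$ depends only on the class $Z\Gamma$, so $P$ is uniform on $\Gamma$. By Lemma 1, $A^sP^{\mathsf T}$ lies in the orbit $\Gamma A^s$. Its law is invariant under left multiplication by $Q\in\Gamma$, since $QA^sP^{\mathsf T}=A^sQ'P^{\mathsf T}$ with $Q'\in\Gamma$. It is therefore uniform on that orbit. Choose $\Pi_s$ uniformly among the elements of $\Gamma$ with $\Pi_sA^s=A^sP^{\mathsf T}$. Then $\Pi_s$ is uniform on $\Gamma$, and (7) follows.

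Under the last hypothesis, $x(g_t)=A^tx(g_0)-\gamma(\log m)\mathbf 1$. Lemma 3 and the choice of $F$ give (8). ∎

## Appendix D: Proof of Theorem 2

**Targets.** Choose $N$ so large that the release times make up at least a fraction $1-\beta$ of all layers, and that there are closed sets $W_{s_0},\dots,W_N$ whose empirical distribution is within $\beta$ of $\nu$ in total variation.

Take $\sigma=+1$ and $r\in\{0,1,\dots,K\}$. Put $v_{s,0}=0$, and put $v_{s,r}=-\mathbf 1$ for $r\in W_s$.

For an agent $r\notin W_s$, closedness gives an affine function that is at most $-1$ on $\{a_\ell:\ell\in W_s\}$ and at least $1$ at $a_r$. All weight vectors sum to one, so on them this function has the form $a\mapsto a^{\mathsf T}y$. Set $v_{s,r}=Ay$. We now have

$$
[v_{s,r}]_k\le-1\quad(k\in W_s,\ r\ge1),\qquad[v_{s,r}]_r\ge1\quad(r\in\mathcal N\setminus W_s). \tag{10}
$$

**Destinations.** The carriers $(B,s,0)$ move to $g_s$. For $r\ge1$, the carriers $(B,s,r)$ move to a silent *rival* state $e_{s,r}$. If $s<N$, each rival then moves to $g_{s+1}$.

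On $\mathcal G$ we have $x(e_{s,r})=X_s(s,r)$. We claim that

$$
x(g_s)=X_s(s,0)+O(1),\qquad s_0\le s\le N. \tag{11}
$$

By (2),

$$
x(g_s)=A\log\Big[e^{X_{s-1}(s,0)}+e^{x(g_{s-1})}+\sum_{r\ge1}e^{x(e_{s-1,r})}\Big],
$$

where the last sum is absent for $s=s_0$. By (6), the first exponent is at least

$$z_{s-1}+\gamma R(C_3s-C_0)\mathbf 1-O(1).$$

Each other exponent is at most

$$z_{s-1}+\gamma R(C_3(s-1)+C_0)\mathbf 1+O(1).$$

For $s=s_0$ this follows from (8), and for larger $s$ from (6) and the induction hypothesis. Since $C_3>2C_0$, these terms change the logarithm by $O(1)$. This proves (11).

**Decisions.** Combining (7) and (11) gives

$$
x(e_{s,r})-x(g_s)=\gamma R\,\Pi_sv_{s,r}+O(1).
$$

Fix $R$ so that $\gamma_0R$ exceeds the error term. By (10), every agent in $\Pi_sW_s$ ranks the true state $g_s$ strictly above all rivals. Every other agent ranks some rival strictly above $g_s$.

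The only other states in layer $s$ are carriers with later release times. Replace each carrier path by $D$ parallel copies, entered with equal probabilities and having the same destination. By (2), each copy has exactly $1/D$ of the original mass at every agent, and the masses of all other states are unchanged.

There are finitely many trajectories in $\mathcal G$, the interval $\mathcal I$ is compact, and $g_s$ has positive mass. So for large $D$, every copy has strictly less mass than $g_s$ at every agent. The set of correct agents at time $s$ is then exactly $\Pi_sW_s$, on $\mathcal G$ and for all $\gamma\in\mathcal I$.

**The long run.** For a uniform release time $s$, the law of $\Pi_sW_s$ is the $\Gamma$-average of the empirical distribution of the $W_s$. It is within $\beta$ of $\nu$, because $\nu$ is invariant.

By finiteness and compactness, the strict inequalities between beliefs established above hold with a common positive margin. Apply Lemma 2 with $\epsilon$ smaller than both $\beta$ and half of this margin. For all large $i$,

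$$
d_{\rm TV}\big(\mathrm{Law}(\boldsymbol C_i),\nu\big)\le\beta+3\beta+\beta+\beta<\varepsilon.
$$

The four terms account for the empirical approximation, the complement of $\mathcal G$, the layers that are not release times, and the coupling.

Finally, an isolated agent can read the layer $s$ from its observation and announce $g_s$. This rule errs with probability at most $6\beta<\varepsilon$ for large $i$. The exact Bayes filter does at least as well. ∎

## Appendix E: Proof of Theorem 3

**Targets.** Choose $N$ so large that the release times make up at least a fraction $1-\beta$ of all layers, and that there are $q_{s_0},\dots,q_N\in\mathcal Q$ whose empirical distribution is within $\beta$ of $\nu$ in $d_{\rm W}$.

Take $\sigma=-1$, $r\in\mathcal N$ and $v_{s,r}=Aa_r-\frac12\|a_r\|_2^2\mathbf 1$. Then

$$
[v_{s,r}]_k=\tfrac12\|a_k\|_2^2-\tfrac12\|a_k-a_r\|_2^2. \tag{12}
$$

As a function of $r$, this is maximal exactly when $a_r=a_k$.

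**Destinations.** The carriers $(B,s,r)$ move to silent states $e^+_{s,r}$ and $e^-_{s,r}$ with probabilities $[q_s]_r$ and $1-[q_s]_r$. If $s<N$, both states then enter a path that emits only $\perp$ until the episode ends. Let $E$ consist of all states $g_t$ and $e^+_{s,r}$.

**Beliefs.** Work on $\mathcal G$, in layer $s$. The pair $e^\pm_{s,r}$ has total mass $e^{X_s(s,r)}$, of which every agent gives the fraction $[q_s]_r$ to $e^+_{s,r}$.

States that emit only $\perp$ have zero mass. By (6) with $\sigma=-1$, carriers with later release times have total mass $O(e^{-\gamma R})$ relative to any such pair. By (8), the same holds for $g_s$.

By (7) and (12), the belief of agent $\Pi_s(k)$ therefore concentrates, as $R\to\infty$, on the pairs with $a_r=a_k$. For these indices $[q_s]_r=[q_s]_k$, since $q_s\in\mathcal Q$. Hence the vector of beliefs in $E$ tends to $\Pi_sq_s$, uniformly on $\mathcal G$ and in $\gamma\in\mathcal I$. Fix $R$ so that the difference is at most $\beta$ in maximum norm.

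**The long run.** For a uniform release time, the law of $\Pi_sq_s$ is within $\beta$ of $\nu$, because $\Gamma$ acts by isometries and preserves $\nu$. Apply Lemma 2 with $\epsilon\le\beta/|\Theta|$, so that a successful coupling changes beliefs in $E$ by at most $\beta$.

The complement of $\mathcal G$, the other layers and failure of the coupling have total probability at most $5\beta$. Outside these events the true state is some $g_s\in E$. Since $[0,1]^K$ has diameter one, for all large $i$ we obtain

$$
\mathbb P(\boldsymbol\theta_i^\circ\in E)\ge1-5\beta,\qquad d_{\rm W}\big(\mathrm{Law}(\boldsymbol q_i(E)),\nu\big)\le3\beta+5\beta=\varepsilon.\qquad∎
$$
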